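# Error Estimation without Stability: Ensembles with No Common Hold-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the risk of a learning algorithm can be estimated from its own i.i.d. training sample, for a bounded loss and uniformly over distributions. Consider a fixed number of arbitrary learners, each with a fixed finite set of outputs, combined by an arbitrary rule. We prove that the risk of the combination can be estimated consistently as soon as each learner omits a growing number of examples. No example has to be omitted by all of them, and no stability or capacity assumption is made. In the worst case over learners, the condition is also necessary. The result applies in particular to the majority vote of the classifiers produced by $K$-fold cross-validation, for fixed $K$ and a fixed number of classes.

For two learners trained on complementary halves of the sample, we allow arbitrary outputs. We prove that consistent estimation is possible for all pairs of learners if and only if the combining rule has finite fat-shattering dimension at every scale. Our rates are slow, and we do not claim that they are optimal.

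## 1. Introduction

Bousquet and Elisseeff (2002) studied how to estimate the accuracy of a learned function from the data that produced it. Their answer was stability: if a few examples have little effect on the function, then the empirical and leave-one-out errors are close to the risk. Their paper leaves two loose ends that motivate ours. It calls for less restrictive conditions than uniform stability. It also notes that unstable learners are commonly handled by combining several of them, a practice for which it gives no guarantee.

Here is a simple instance of the difficulty. Split a sample into $K$ folds, train one classifier on the complement of each fold, and predict by majority vote. Each member has its own test set. The vote has none, because every example was used by all members but one. The error of the vote depends on how the mistakes of the members overlap, and there is no example on which even two members can be tested together. Retraining with a few examples set aside does not settle the matter, since unstable learners may then return unrelated classifiers.

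We show that the error of the vote can nevertheless be estimated, whatever the learners are. Throughout, the data are i.i.d., the loss lies in $[0,1]$, and the estimator may rerun the learners but receives no further data, labeled or not. The target is the risk of the function actually returned.

1. **Ensembles with finite outputs.** Suppose that each of $K$ members omits its own fold of $n$ examples and returns $B$ bits per test point. The combining rule may be chosen among $2^B$ candidates using the whole sample. Then the risk can be estimated with expected error at most $5K\sqrt B\,n^{-1/4^K}$ (Theorem 7). Conversely, a single member that omits only $c$ examples can force an error of $1/(7(c+1))$ (Theorem 12).

2. **Two folds and arbitrary outputs.** Fix a test point and regard the loss as a function of one fold, indexed by a second fold. If this class of functions always has VC dimension at most $d\ge1$, then the risk can be estimated with expected error $O\big((d^2\ln^2 n/n)^{1/7}\big)$ (Corollary 11). A thresholded sum of two arbitrary real-valued models, trained on disjoint halves, has $d\le1$.

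3. **A characterization.** For two learners trained on complementary halves, under the absolute loss, a combining rule permits consistent estimation uniformly over all learners exactly when its fat-shattering dimension is finite at every scale (Theorem 14).

Stability limits *how much* a fold can change a prediction. The conditions above only limit *in how many ways* it can do so, one test point at a time.

Section 2 fixes notation and Section 3 states the conditions. The estimators and their bounds are in Section 4, and applications are in Section 5. The lower bounds are proved in the appendix.

### Previous work

Distribution-free error estimation has rested mainly on bounded capacity (Vapnik, 1982) and on stability (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). The bounds for uniform stability were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020), and those for stable compression schemes by Garatti and Campi (2026). Nachum et al. (2025) study the limits of cross-validation itself.

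Gastpar et al. (2024) ask which algorithms admit any accurate estimator. They show that stability suffices, exhibit unstable algorithms with no such estimator, and relate estimability to the conditional variance of the risk. Feldman et al. (2026) place the question within the estimation of probabilities of data-dependent events.

For ensembles, Blum et al. (1999) analyze cross-validation as an estimate for the classifier that picks one member at random. The risk of that classifier is the average of the members' risks, so overlaps between mistakes play no role. Krogh and Vedelsby (1995) treat averages under the squared loss with the help of unlabeled data. The out-of-bag estimate (Breiman, 1996) tests only the members that omit a given example, which for $K$ folds is a single member. To our knowledge, no consistent distribution-free estimator was known for general combinations of even two arbitrary classifiers without a common hold-out.

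Our proofs use several known ideas.

- Imitating an inaccessible function by multiplicative updates against a family of tests goes back to Trevisan et al. (2009) and Hardt and Rothblum (2010).
- Stopping at a random round is a form of online-to-batch conversion (Littlestone, 1989).
- The second step in the proof of Theorem 10 is a supersample argument in the style of Steinke and Zakynthinou (2020).
- The link between VC dimension and one-way communication is due to Kremer et al. (1999).
- The lower bounds use the secret sharing scheme of Shamir (1979). They are related to the parity examples of Gastpar et al. (2024).

## 2. Preliminaries

### 2.1 Notations

A sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from an unknown distribution $D$ on $\mathcal Z=\mathcal X\times\mathcal Y$. We take $\mathcal Z$ countable, so that measurability is automatic. A deterministic algorithm $A$ maps $S$ to a function $A_S$, and it may depend on the order of the examples. For a loss $\ell$ with values in $[0,1]$, the risk is
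$$R(S)=\mathbb E_z[\ell(A_S,z)].$$
We study the best distribution-free estimation error,
$$\mathcal E(A)=\inf_{\hat R}\ \sup_D\ \mathbb E\,|\hat R(S)-R(S)| .$$
The estimator $\hat R$ may depend on $A$ but not on $D$. Ours are randomized. By Jensen's inequality, averaging over this randomness gives deterministic estimators that are at least as good.

A *fold* is the part of $S$ lying in a fixed set of positions. Given disjoint folds $S_1,\dots,S_K$, we write $S_0$ for the rest of the sample, which may be empty, and $S^{\setminus k}$ for $S$ without $S_k$. We write $[u]=\{1,\dots,u\}$, and $\operatorname{avg}_{z\in V}$ for the average over the entries of a sequence $V$.

### 2.2 Main Tools

The first tool is the usual maximal inequality derived from Hoeffding's lemma.

**Theorem 1** *Let $\mathcal F$ be a set of at most $N$ functions from $\mathcal Z$ to $[0,1]$, and let $V\sim D^k$. Then*
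$$\mathbb E\max_{f\in\mathcal F}\Big|\operatorname*{avg}_{z\in V}f(z)-\mathbb E_zf(z)\Big|\le\sqrt{\frac{\ln(2N)}{2k}} .$$
*If $N\le2^B$ and $B\ge1$, the right-hand side is at most $\sqrt{B/k}$.*

The second is the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), applied to the losses $(1+s_j)/2-s_j\gamma_j\in[0,1]$.

**Theorem 2** *Let $\mathcal C$ have at most $e^h$ elements. Let $\gamma_1,\dots,\gamma_u:\mathcal C\to[0,1]$ and $s_1,\dots,s_u\in\{-1,1\}$ be arbitrary. Put $\kappa=\sqrt{8h/u}$ and define probability vectors*
$$q_j(c)\propto\exp\Big(\kappa\sum_{i<j}s_i\gamma_i(c)\Big).$$
*Then for every $c^*\in\mathcal C$,*
$$\frac1u\sum_{j=1}^us_j\Big(\gamma_j(c^*)-\sum_cq_j(c)\gamma_j(c)\Big)\le\sqrt{\frac h{2u}} .$$

This inequality is deterministic, so the $\gamma_j$ and $s_j$ may depend on the data in any way.

## 3. Defining the Dependence of an Algorithm on Its Folds

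The first condition describes an ensemble in which each member omits some data.

**Definition 3 (Ensemble)** *Let $K,B,n\ge1$. An algorithm is a* $(K,B,n)$-ensemble *if there are disjoint folds $S_1,\dots,S_K$ of $n$ examples each such that, for all $S$ and $z$,*
$$\ell(A_S,z)=\Phi_{\theta(S)}\big(a_1(S^{\setminus1},z),\dots,a_K(S^{\setminus K},z),z\big).$$
*Here each* member *$a_k$ takes values in a set $\mathcal A_k$ of size at most $2^B$. The* selector *$\theta(S)$ takes values in a set $\Theta$ of size at most $2^B$. Each* rule *$\Phi_\theta$ takes values in $[0,1]$.*

The members, the selector and the rules are otherwise arbitrary. The bound on $\mathcal A_k$ concerns the output at one test point. Any binary classifier, for instance, is a one-bit member.

The second condition uses two folds and does not require finite outputs. For fixed $S_0$, write $g(S_1,S_2,z)=\ell(A_S,z)$.

**Definition 4 (Local Entropy and Local Dimension)** *For folds $S_1,S_2$ of size $n$, the* local class *at $(S_0,z)$ is*
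$$\mathcal G_z=\{\,T\mapsto g(T,S_2,z)\ :\ S_2\in\mathcal Z^n\,\}.$$
*The* local entropy *$h(\eta,k)$ is the least $h$ with the following property. For all $S_0$, $z$ and $T_1,\dots,T_k\in\mathcal Z^n$, the restriction of $\mathcal G_z$ to $T_1,\dots,T_k$ has an $\eta$-cover in the supremum norm by at most $e^h$ vectors of $[0,1]^k$.*

*The* local dimension *is the supremum over $(S_0,z)$ of the pseudo-dimension of $\mathcal G_z$. For the 0–1 loss, the pseudo-dimension is the VC dimension.*

Suppose the local dimension is at most $d$. Rounding down to multiples of $\eta>0$ and applying the lemma of Sauer (1972) gives
$$h(\eta,k)\le d\ln(1+k/\eta).\tag{1}$$

**Remark 5** *If $A$ has uniform stability $\beta$, then replacing $n$ examples changes the loss by at most $2n\beta$. Hence $h(2n\beta,k)=0$ for all $k$: the local class is covered by a single ball. Similarly, an algorithm that selects one of $2^B$ fixed functions is an ensemble that uses only its selector. The two classical situations are thus the simplest cases of the definitions above, although the classical bounds for them are much sharper than ours.*

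## 4. Error Estimates for Unstable Learning Algorithms

Both estimators hide the true training set at a random position in a list of similar training sets. Every set that precedes it in the list will have a hold-out made of real examples.

Let $ur\le n$, let $X\in\mathcal Z^r$ and let $J\in[u]$. Insert $X$ into $S_1$ after its first $(J-1)r$ entries, and call the resulting sequence $W$. Let $W_1,\dots,W_u$ be the first $u$ consecutive blocks of $r$ entries of $W$. Let $T_j\in\mathcal Z^n$ be $W$ with the block $W_j$ deleted. We call this the *insertion construction*.

**Lemma 6** *We have $T_J=S_1$, and for $j<J$ the block $W_j$ is the $j$-th block of $S_1$.*

*Suppose moreover that $X\sim D^r$, that $J$ is uniform on $[u]$, and that $S,X,J$ are independent. Then $W\sim D^{n+r}$, and $J$, $W$, $S^{\setminus1}$ are independent. In particular, for each fixed $j$, the block $W_j$ is independent of $(T_j,S^{\setminus1})$.*

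**Proof** The first claim is the definition. Given $J$ and $S^{\setminus1}$, the sequence $W$ is a fixed rearrangement of $n+r$ independent draws from $D$. ∎

### 4.1 Any Number of Members with Finite Outputs

**Theorem 7** *Every $(K,B,n)$-ensemble satisfies*
$$\mathcal E(A)\le5K\sqrt B\;n^{-1/4^K}.$$

For $\theta\in\Theta$, put
$$R_\theta(S)=\mathbb E_z\,\Phi_\theta\big(a_1(S^{\setminus1},z),\dots,a_K(S^{\setminus K},z),z\big).$$
We will estimate all these numbers at once, removing one member at a time.

The next lemma is allowed fresh examples $X$. With such examples one could of course test the ensemble directly. The point of the lemma is that *the first member never sees them*, either in training or as test points. If $X$ is regarded as a single large test point, the resulting estimate is therefore the loss of an ensemble with $K-1$ members.

**Lemma 8 (Elimination)** *Let $K\ge2$ and let $w\ge 1$ be an integer with $w^2\le n$. Let $X\sim D^{w(w+1)}$, let $J$ be uniform on $[w]$, and let $S,X,J$ be independent. There are functions $p(\theta)\in[0,1]$ of $(S,X,J)$, not depending on $D$, with the following properties.*

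*(a) $\ \mathbb E\max_\theta|p(\theta)-R_\theta(S)|\le4\sqrt{B/w}$.*

*(b) For fixed $(S_0,S_1,J)$,*
$$p(\theta)=\Phi'_{\theta,\tau(S)}\big(a'_2(S^{\setminus2},X),\dots,a'_K(S^{\setminus K},X),X\big),$$
*where the rules $\Phi'_{\theta,\tau}$ take values in $[0,1]$, the function $\tau$ takes at most $2^{w^2B}$ values, and each $a'_k$ takes at most $2^{2w^3B}$ values.*

**Proof** Split $X$ into blocks $X_0,V_1,\dots,V_w$ of $w$ examples. Apply the insertion construction to $X_0$ and $J$, with $u=r=w$.

Write $a(z)=a_1(S^{\setminus1},z)$. Let $b_j(z)$ be the list of outputs at $z$ of members $2,\dots,K$ when the first fold is replaced by $T_j$. Define
$$R_j(\theta)=\mathbb E_z\,\Phi_\theta(a(z),b_j(z),z),\qquad L_j(\theta)=\operatorname*{avg}_{z\in W_j}\Phi_\theta(a(z),b_j(z),z).$$
Since $T_J=S_1$, we have $R_J(\theta)=R_\theta(S)$.

*The procedure.* We build a substitute for $a(z)$ that uses only the other members. Let $\kappa=\sqrt{8B\ln2/w}$. For $j=1,\dots,w$ in turn, define probability vectors on $\mathcal A_1$ by
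$$q_j(c\mid z)\propto\exp\Big(\kappa\sum_{i<j}s_i\,\Phi_{\theta_i}(c,b_i(z),z)\Big),$$
and put
$$f_{j,\theta}(z)=\sum_cq_j(c\mid z)\,\Phi_\theta(c,b_j(z),z),\qquad p_j(\theta)=\operatorname*{avg}_{z\in V_j}f_{j,\theta}(z).$$
Then choose $(\theta_j,s_j)\in\Theta\times\{-1,1\}$ to maximize $s\,(L_j(\theta)-p_j(\theta))$, breaking ties in a fixed way. The output is $p(\theta)=p_J(\theta)$.

*Proof of (a).* Let $P_j(\theta)=\mathbb E_zf_{j,\theta}(z)$, and put
$$\alpha_j=\max_\theta|L_j(\theta)-R_j(\theta)|,\qquad\alpha'_j=\max_\theta|p_j(\theta)-P_j(\theta)| .$$
By Lemma 6, $W_j$ is independent of $(T_j,S^{\setminus1})$, which determines $a$ and $b_j$. Also, $V_j$ is independent of $(W,S^{\setminus1},V_1,\dots,V_{j-1})$, which determines the functions $f_{j,\theta}$. By Theorem 1, both $\mathbb E\alpha_j$ and $\mathbb E\alpha'_j$ are at most $\sqrt{B/w}$.

By the choice of $(\theta_j,s_j)$,
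$$\begin{aligned}\max_\theta|p_j(\theta)-R_j(\theta)|&\le s_j\big(L_j(\theta_j)-p_j(\theta_j)\big)+\alpha_j\\&\le s_j\big(R_j(\theta_j)-P_j(\theta_j)\big)+2\alpha_j+\alpha'_j .\end{aligned}$$
For each $z$, apply Theorem 2 with $\gamma_j(c)=\Phi_{\theta_j}(c,b_j(z),z)$ and $c^*=a(z)$. Integrating over $z$ gives
$$\frac1w\sum_{j=1}^ws_j\big(R_j(\theta_j)-P_j(\theta_j)\big)\le\sqrt{B/w}.$$
Therefore
$$\frac1w\sum_{j=1}^w\mathbb E\max_\theta|p_j(\theta)-R_j(\theta)|\le4\sqrt{B/w}.$$
All $w$ rounds are determined by $(W,S^{\setminus1},V_1,\dots,V_w)$, and $J$ is independent of these variables. The left-hand side thus equals $\mathbb E\max_\theta|p_J(\theta)-R_J(\theta)|$.

*Proof of (b).* To compute $p_J$ one needs $L_j$ only for $j<J$. The corresponding blocks $W_j$ lie among the first $w^2$ examples of $S_1$. Let $\tau(S)$ list the values of $a$ at these $w^2$ examples. This list does not depend on $X$.

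For $k\ge2$, let $a'_k$ list the outputs of member $k$ at the $2w^2$ examples of $W_1,\dots,W_w,V_1,\dots,V_w$, with the first fold replaced in turn by $T_1,\dots,T_w$. This list has $2w^3$ entries. For fixed $J$ it is a function of $(S^{\setminus k},X)$.

Apart from these lists and $\theta$, the computation of $p_J(\theta)$ uses only the examples in the blocks $W_j$ and $V_j$, which are determined by $(S_1,J,X)$. Running the same computation on arbitrary lists defines $\Phi'_{\theta,\tau}$. Its value is an average of values of $\Phi_\theta$, so it lies in $[0,1]$. ∎

The induction below never draws $X$. It only estimates an expectation over $X$.

**Lemma 9** *Define $e_1=1$ and $e_K=4e_{K-1}+2$. Let $0<\epsilon\le1$ and $n\ge(22B/\epsilon^2)^{e_K}$. For any members and rules as in Definition 3, there are estimators $\hat R_\theta(S)$ such that for every $D$,*
$$\mathbb E\max_\theta|\hat R_\theta(S)-R_\theta(S)|\le K\epsilon .$$

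**Proof** We use induction on $K$, simultaneously for all $\mathcal Z$ and $B$. Condition on $S_0$ throughout. For $K=1$, the functions $z\mapsto\Phi_\theta(a_1(S^{\setminus1},z),z)$ do not depend on $S_1$. Their averages over $S_1$ are the required estimators, by Theorem 1.

Let $K\ge2$. Put $\rho=B/\epsilon^2\ge1$ and $w=\lceil16\rho\rceil\le17\rho$, and apply Lemma 8. Fix $(S_1,J)$ and define
$$R'_{\theta,\tau}(S)=\mathbb E_X\,\Phi'_{\theta,\tau}\big(a'_2(S^{\setminus2},X),\dots,a'_K(S^{\setminus K},X),X\big).$$
Then $R'_{\theta,\tau(S)}(S)=\mathbb E_X\,p(\theta)$. Part (a) and Jensen's inequality give
$$\mathbb E_{S,J}\max_\theta\big|R'_{\theta,\tau(S)}(S)-R_\theta(S)\big|\le\epsilon .\tag{2}$$

Cut each of $S_2,\dots,S_K$ into $n'=\lfloor n/(w(w+1))\rfloor$ blocks of $w(w+1)$ examples, and condition on the leftover examples. These blocks are independent copies of $X$. By part (b), the numbers $R'_{\theta,\tau}$ are of the form covered by the present lemma, with:

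- example space $\mathcal Z^{w(w+1)}$;
- $K-1$ members, with folds of size $n'$;
- rules indexed by the pairs $(\theta,\tau)$;
- $B'=2w^3B$ in place of $B$, which is enough because $B+w^2B\le B'$.

We check the condition on $n'$. Since $2\cdot17^3\le22^3$,
$$22B'/\epsilon^2\le22\cdot2\cdot17^3\rho^4\le(22\rho)^4 .$$
Also $w(w+1)\le306\rho^2\le\frac23(22\rho)^2$. Hence
$$n'\ge\Big\lfloor\tfrac32(22\rho)^{e_K-2}\Big\rfloor\ge(22\rho)^{4e_{K-1}}\ge(22B'/\epsilon^2)^{e_{K-1}} .$$

The induction hypothesis gives estimators with $\mathbb E\max_{\theta,\tau}|\hat R'_{\theta,\tau}-R'_{\theta,\tau}|\le(K-1)\epsilon$, for every value of the variables we conditioned on. Draw $J$, compute $\tau(S)$, and set $\hat R_\theta=\hat R'_{\theta,\tau(S)}$. Adding (2) completes the proof. ∎

**Proof of Theorem 7** Take $\epsilon=\sqrt{22B}\,n^{-1/(2e_K)}$. If $\epsilon\le1$, output $\hat R_{\theta(S)}(S)$. Otherwise any estimate in $[0,1]$ will do. In both cases the expected error is at most $K\epsilon$. Finally, $e_K=(5\cdot4^{K-1}-2)/3$, so $2e_K\le4^K$. ∎

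### 4.2 Two Folds with Bounded Local Entropy

We now drop the restriction to finite outputs. The set $\mathcal A_1$ is replaced by a cover of the local class, and the inserted block is borrowed from the second fold.

**Theorem 10** *Let $A$ have local entropy $h$ with respect to two folds of size $n$. For all integers $u,r\ge1$ with $ur\le n/2$, and all $\eta,\eta'\ge0$,*
$$\begin{aligned}\mathcal E(A)\le{}&3\left(\eta+\sqrt{\frac{h(\eta,u)}{2u}}+\frac1{\sqrt r}+\sqrt{\frac{2u}n}\right)\\&+\frac{8r}n\Big(ur\,h(\eta',nu)+\ln(n+1)\Big)+4ur\eta'+\frac4n .\end{aligned}$$

**Proof** We may assume that both entropies are finite. Condition on $S_0$. Let $V$ consist of the last $\lceil n/2\rceil$ examples of $S_2$. From the other examples of $S_2$, form $t=\lfloor n/(2r)\rfloor\ge n/(4r)$ disjoint blocks $X_1,\dots,X_t$ of size $r$.

For a block $X\in\mathcal Z^r$, we define a random number $\hat R(S,X)$. Draw $J$ uniformly from $[u]$ and apply the insertion construction to $X$. For each $z$, let $\mathcal C_z\subset[0,1]^u$ be a smallest $\eta$-cover of $\mathcal G_z$ on $T_1,\dots,T_u$, chosen as a function of $(W,z)$ only. With $\kappa=\sqrt{8h(\eta,u)/u}$, define for $j=1,\dots,u$ in turn
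$$q_j(c\mid z)\propto\exp\Big(\kappa\sum_{i<j}s_ic_i\Big)\ \ (c\in\mathcal C_z),\qquad f_j(z)=\sum_{c}q_j(c\mid z)\,c_j,\qquad p_j=\operatorname*{avg}_{z\in V}f_j(z).$$
For each entry $z$ of $W_j$, toss an independent $\{0,1\}$-valued coin with mean $g(T_j,S_2,z)$. Let $L_j$ be the average of these $r$ coins. Put $s_j=1$ if $L_j\ge p_j$, and $s_j=-1$ otherwise.

Set $\hat R(S,X)=p_J$. Our estimator is $\hat R(S,X_I)$, with $I$ uniform on $[t]$.

*Step 1: a fresh block.* Suppose first that $X\sim D^r$ is independent of $S$. Put $R_j=\mathbb E_zg(T_j,S_2,z)$ and $P_j=\mathbb E_zf_j(z)$, so that $R_J=R(S)$. As in Lemma 8,
$$|p_j-R_j|\le s_j(R_j-P_j)+2|L_j-R_j|+|p_j-P_j| .$$
We bound the three terms.

For each $z$, apply Theorem 2 with $\gamma_j(c)=c_j$, and with $c^*$ an element of $\mathcal C_z$ within $\eta$ of $(g(T_j,S_2,z))_{j\le u}$. Integrating over $z$ gives
$$\frac1u\sum_js_j(R_j-P_j)\le\eta+\sqrt{\frac{h(\eta,u)}{2u}} .$$

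Given $(T_j,S_2)$, Lemma 6 shows that $L_j$ is an average of $r$ independent coins with mean $R_j$. Hence $\mathbb E|L_j-R_j|\le1/(2\sqrt r)$.

Given $W$, the function $f_j$ is determined by $s_1,\dots,s_{j-1}$, so it belongs to a set of at most $2^u$ functions. Since $V$ is independent of $W$, Theorem 1 gives $\mathbb E|p_j-P_j|\le\sqrt{2u/n}$.

The index $J$ is independent of $W$, $S_2$ and the coins. Averaging over $j$, we obtain
$$\mathbb E|\hat R(S,X)-R(S)|\le\Delta:=\eta+\sqrt{\frac{h(\eta,u)}{2u}}+\frac1{\sqrt r}+\sqrt{\frac{2u}n}.\tag{3}$$

*Step 2: a borrowed block.* Generate the blocks of $S_2$ as follows. Draw $2t$ independent blocks $X_i^0,X_i^1\sim D^r$ and a uniform $\omega\in\{0,1\}^t$. Put $X_i=X_i^{\omega_i}$ and $X_i'=X_i^{1-\omega_i}$. Each $X_i'$ is independent of $S$, so it satisfies (3).

Condition on $J$, on $S_1$, on the $2t$ blocks, and on the part of $S_2$ outside $X_1,\dots,X_t$, which includes $V$. Only $\omega$ and the coins remain random.

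Let $X$ be any one of the $2t$ blocks. The law of $|\hat R(S,X)-R(S)|$ depends on $\omega$ only through $R(S)$ and the coin means $g(T_j,S_2,z)$ for $j<J$. The points $z$ involved are the first $(J-1)r$ examples of $S_1$, and they are the same for every $X$. As $X$ and $j$ vary, at most $2tu\le nu$ sequences $T_j$ occur.

For each of these points $z$, fix a smallest $\eta'$-cover of $\mathcal G_z$ on all those sequences. These covers do not depend on $\omega$. Let $\sigma(\omega)$ record a nearest cover element for each $z$, together with $R(S)$ rounded to a multiple of $1/n$. Then $\sigma$ takes at most $e^H$ values, where
$$H=ur\,h(\eta',nu)+\ln(n+1).$$

For a possible value $\sigma$, let $E(\sigma,X)\in[0,1]$ be the mean absolute error over the coins when the coin means and the target are replaced by those recorded in $\sigma$. There are at most $ur$ coins, and each mean changes by at most $\eta'$. Coupling the coins gives
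$$\Big|E(\sigma(\omega),X)-\mathbb E_{\rm coins}|\hat R(S,X)-R(S)|\Big|\le ur\eta'+\frac1n .\tag{4}$$

For $x,y\in[0,1]$ we have
$$\tfrac12\big(e^{(x-3y)/2}+e^{(y-3x)/2}\big)\le1,$$
because the left-hand side is convex and the inequality holds at the four corners of the square. For fixed $\sigma$, put
$$Z_\sigma=\sum_{i=1}^t\Big(E(\sigma,X_i^{\omega_i})-3E(\sigma,X_i^{1-\omega_i})\Big).$$
The $\omega_i$ are independent, so $\mathbb E_\omega e^{Z_\sigma/2}\le1$. Consequently
$$\mathbb E_\omega\max_\sigma Z_\sigma\le2\ln\sum_\sigma\mathbb E_\omega e^{Z_\sigma/2}\le2H.$$
Take $\sigma=\sigma(\omega)$, divide by $t$ and remove the conditioning. By (3) and (4),
$$\mathbb E|\hat R(S,X_I)-R(S)|\le3\Delta+\frac{2H}t+4\Big(ur\eta'+\frac1n\Big).$$
The theorem follows from $t\ge n/(4r)$. ∎

**Corollary 11** *There is an absolute constant $C$ such that, if $A$ has local dimension at most $d\ge1$ with respect to two folds of size $n\ge3$, then*
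$$\mathcal E(A)\le C\left(\frac{d^2\ln^2n}n\right)^{1/7}.$$

**Proof** Put $\lambda=d\ln n\ge1$ and $\epsilon=(\lambda^2/n)^{1/7}$. We may assume $\epsilon\le1/2$. Choose
$$r=\lceil\epsilon^{-2}\rceil,\qquad u=\lceil\lambda\epsilon^{-2}\rceil,\qquad\eta=1/n,\qquad\eta'=1/n^2 .$$
Then $ur\le4\lambda\epsilon^{-4}=4n\epsilon^3/\lambda\le n/2$. By (1), $h(\eta,u)\le3\lambda$ and $h(\eta',nu)\le5\lambda$. Thus $\sqrt{h(\eta,u)/u}$ and $1/\sqrt r$ are $O(\epsilon)$, and
$$\frac{ur^2h(\eta',nu)}n=O\Big(\frac{\lambda^2}{n\epsilon^6}\Big)=O(\epsilon).$$
Since $n=\lambda^2\epsilon^{-7}$, the remaining terms of Theorem 10 are also $O(\epsilon)$. ∎

### 4.3 Necessity of the Conditions

The following lower bounds are proved in Appendix A.

**Theorem 12** *Consider binary classification with the 0–1 loss.*

*(a) For all integers $m>c\ge0$, there is an algorithm that reads only $m-c$ of the $m$ examples and has $\mathcal E(A)\ge1/(7(c+1))$.*

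*(b) For every $n\ge2$ and $m=2n$, there is an algorithm whose local dimension with respect to the two halves is $O(n\ln n)$ and which has $\mathcal E(A)\ge1/3$.*

Part (a) and Theorem 7 determine which ways of sharing a sample among a fixed number of learners allow their combination to be evaluated.

**Corollary 13** *Let $I_1,\dots,I_K\subset[m]$ be nonempty, and let $c=\min_k(m-|I_k|)$. Let $\mathcal E^*$ be the supremum of $\mathcal E(A)$ over all learning problems and all combinations of $K$ learners with $B$-bit outputs, the $k$-th being trained on the positions in $I_k$. Then*
$$\frac1{7(c+1)}\le\mathcal E^*\le5K\sqrt B\,\lfloor c/K\rfloor^{-1/4^K},$$
*where the upper bound requires $c\ge K$. For fixed $K$ and $B$, therefore, $\mathcal E^*\to0$ if and only if $c\to\infty$.*

**Proof** For the upper bound, choose greedily $K$ disjoint folds of size $\lfloor c/K\rfloor$, the $k$-th lying outside $I_k$, and apply Theorem 7. For the lower bound, let the member with the largest training set be the algorithm of Theorem 12(a), and ignore the others. ∎

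We next characterize the admissible rules for two learners with unrestricted outputs. Let $\phi:\mathcal A\times\mathcal B\to[0,1]$. A *$\phi$-ensemble* is an algorithm on samples $S=(S_1,S_2)$ of size $2n$ of the form
$$A_S(x)=\phi\big(a(S_2,x),\,b(S_1,x)\big),$$
with arbitrary maps $a$ and $b$, labels in $[0,1]$, and loss $|A_S(x)-y|$. Let $\mathcal E_n(\phi)$ be the supremum of $\mathcal E(A)$ over all $\phi$-ensembles on all input spaces.

Let $\operatorname{fat}_\gamma(\phi)$ be the fat-shattering dimension of $\{\phi(a,\cdot):a\in\mathcal A\}$. It is the supremum of the $k$ for which there are $b_1,\dots,b_k\in\mathcal B$ and levels $t_1,\dots,t_k$ with the following property. For every $U\subset[k]$, some $a$ satisfies $\phi(a,b_i)\ge t_i+\gamma$ for $i\in U$ and $\phi(a,b_i)\le t_i-\gamma$ for $i\notin U$.

**Theorem 14** *If $\operatorname{fat}_\gamma(\phi)<\infty$ for every $\gamma>0$, then $\mathcal E_n(\phi)\to0$. If $\operatorname{fat}_\gamma(\phi)=\infty$ for some $\gamma>0$, then $\mathcal E_n(\phi)\ge\gamma/2$ for every $n$. In particular, for $\{0,1\}$-valued $\phi$, we have $\mathcal E_n(\phi)\to0$ if and only if $\phi$ has finite VC dimension.*

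**Proof** Suppose that all the dimensions are finite. By the covering bound of Alon et al. (1997), the restriction of $\{\phi(a,\cdot)\}$ to any $k$ points has an $\eta$-cover in the supremum norm of size at most $\exp(C_\eta\ln^2(2k))$, where $C_\eta$ depends only on $\phi$ and $\eta>0$. The loss is 1-Lipschitz in the prediction, so every $\phi$-ensemble has $h(\eta,k)\le C_\eta\ln^2(2k)$.

Given $\epsilon>0$, take $\eta=\epsilon$ and $r=\lceil\epsilon^{-2}\rceil$. Choose $u$ with $C_\eta\ln^2(2u)/u\le\epsilon^2$, and then take $\eta'=\epsilon/(ur)$. None of these choices depends on $n$ or on the ensemble. Theorem 10 gives $\limsup_n\mathcal E_n(\phi)\le13\epsilon$.

The second assertion is proved in Appendix A. ∎

## 5. Estimable Learning Algorithms

The first example shows that the usual estimates cannot replace those of Section 4.

**Example 1 (Failure of the classical estimates)** *Let $x=(\xi,e)$, where $\xi$ is uniform on a set of size $m^3$ and $e$ is an independent fair bit. Let $y=0$. A base learner returns a special symbol on its own training inputs. Elsewhere it returns the parity of the bits $e$ in its training set. Train it on each half of $S$. Predict the sum of the two outputs modulo 2, or predict $0$ if either output is the special symbol.*

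*Up to $o(1)$, the risk is the parity of all $m$ bits, so it is $0$ or $1$ with equal probability. The empirical error is $0$. The leave-one-out error tends to $1/2$ in probability, because deleting example $i$ adds $e_i$ to the parity. The hypothesis stability also tends to $1/2$. Yet this is an ensemble with $K=B=2$, so Theorem 7 applies.*

### 5.1 Overlapping Training Sets

**Example 2 (Cross-validation ensembles and stacking)** *Train any classifier with $q\ge2$ classes on the complement of each of $K$ folds, and combine the $K$ predictions by any fixed rule. Theorem 7 applies with $B=\lceil\log_2q\rceil$ and $n=\lfloor m/K\rfloor$.*

*The rule may also be fitted to the whole sample, as in stacking (Wolpert, 1992), provided that the fitted rule is described by $B$ bits, with $B$ enlarged if necessary. It then plays the role of the selector.*

**Example 3 (Regression ensembles)** *Suppose the $K$ members return numbers in $[0,1]$, and the loss is a fixed 1-Lipschitz function of these numbers in the supremum norm. Rounding the outputs to $B=\lceil\log_2 2n\rceil$ bits changes the risk by at most $1/n$. Hence*
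$$\mathcal E(A)\le\frac1n+5K\sqrt{\lceil\log_22n\rceil}\;n^{-1/4^K}.$$

### 5.2 Disjoint Training Sets

**Example 4 (Divide and conquer)** *Split the sample into two or more equal shards. Train an arbitrary real-valued model $f_k$ on each, and classify by the sign of $\sum_kf_k(x)$. Divide the shards into two groups with at least $n=\lfloor m/3\rfloor$ examples each, and take one fold in each group.*

*For fixed $(S_0,z)$, the 0–1 loss compares a number computed from $S_1$ with a threshold computed from $S_2$. The local class is therefore a chain, and its VC dimension is at most one. Corollary 11 gives*
$$\mathcal E(A)=O\big((\ln^2m/m)^{1/7}\big),$$
*uniformly in the number of shards and in the learners. No margin is involved. The learners may, for instance, be support vector machines with an offset and arbitrarily weak regularization, which fall outside the bounds of Bousquet and Elisseeff (2002).*

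**Example 5 (Sequential learning with bounded memory)** *Suppose that for each test point, the prediction can be computed in one pass over the sample with $B$ bits of memory. The updates may be arbitrary and may depend on the test point. Take $S_2$ to be the first half of the stream and $S_1$ the second. Each local class has at most $2^B$ elements, so the local dimension is at most $B$. The risk can be estimated consistently whenever $B=o(\sqrt m/\ln m)$.*

## 6. Discussion

The estimators work because they never try to recover the output of an untestable member at a given point. They look for a substitute that gives nearly the right *average* when combined with the other members. Exponential weights at each point find such a substitute, and the only feedback they need is one number per round. The number of rounds depends on how many outputs are possible at one point. It does not depend on how many functions the learner can return.

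The quantitative picture is incomplete in three ways.

- The exponent in Theorem 7 decays exponentially with $K$. The theorem shows that estimation is possible, but it gives no useful numerical guarantee for ten-fold cross-validation.
- For two folds, Corollary 11 gives consistency when $d=o(\sqrt n/\ln n)$, while Theorem 12(b) rules it out at order $n\ln n$. We do not know where the threshold lies, nor whether the rate $n^{-1/2}$ is attainable for bounded $d$.
- Our bounds are in expectation. Markov's inequality turns them into two-sided confidence intervals with a factor $1/\delta$, and we have not proved exponential tails.

## 7. Conclusion

For a fixed number of arbitrary learners with a fixed finite set of outputs, the risk of every combination can be estimated consistently from the training sample exactly when each learner omits a growing number of examples. For two learners on complementary halves with unrestricted outputs, the corresponding condition is finiteness of the fat-shattering dimension of the combining rule at every scale. In both cases the condition concerns how the learners are assembled, and nothing is required of their stability. Finding the optimal rates, and estimators that are practical for more than two folds, are the natural next problems.

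## Appendix A. Proofs of the Lower Bounds

In all three constructions the label is $y=0$, so the risk is the mean prediction.

Let $q>k\ge1$, with $q$ prime. A *random $k$-polynomial* is
$$P(\xi)=\zeta\,\xi^k+\sum_{i<k}c_i\xi^i,$$
where $\zeta\in\{0,1\}$ is a fair bit and the $c_i$ are uniform on $\mathbb F_q$, all independent. Fix distinct points $\xi_1,\dots,\xi_k$, and let $\hat P$ be the polynomial of degree less than $k$ that agrees with $P$ at these points. We use three facts.

1. The vector $(P(\xi_1),\dots,P(\xi_k))$ is uniform for either value of $\zeta$. It is therefore independent of $\zeta$.
2. We have $P-\hat P=\zeta\prod_i(\xi-\xi_i)$. Thus $P$ and $\hat P$ agree everywhere if $\zeta=0$, and at exactly $k$ points if $\zeta=1$.
3. Let $D$ be random. Suppose that, given $S$, the risk is at least $v+\delta$ with probability $1/2$ and at most $v$ otherwise. Then every estimator has conditional expected error at least $\delta/2$.

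A lower bound on the average error over a random $D$ is a lower bound on the supremum over $D$.

**Proof of Theorem 12(a)** Put $k=m-c$ and $\alpha=1/(c+1)$. Draw independent random $k$-polynomials $P_1,\dots,P_N$, with leading bits $\zeta_1,\dots,\zeta_N$. An input is $x=(\xi,v_1,\dots,v_N)$, where $\xi$ is uniform on $\mathbb F_q$. Independently for each $l$, the entry $v_l$ equals $P_l(\xi)$ with probability $\alpha$ and is blank otherwise.

The algorithm reads $k$ examples. Suppose their points $\xi$ are distinct and some coordinate is non-blank in all of them. It takes the first such coordinate $l$, interpolates $\hat P_l$, and predicts $1$ at $x$ exactly when $v_l=\hat P_l(\xi)$. In all other cases it predicts $0$.

When the algorithm interpolates, Fact 2 shows that its risk is $\alpha$ if $\zeta_l=0$ and $\alpha k/q$ if $\zeta_l=1$.

Let $G$ be the event that it interpolates and that coordinate $l$ is blank in the $c$ unread examples. As $N,q\to\infty$,
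$$\mathbb P(G)\to(1-\alpha)^c\ge1/e.$$
The event $G$ and the index $l$ depend only on the points $\xi$ and the pattern of blanks. By Fact 1, on $G$ the bit $\zeta_l$ is fair given $S$. By Fact 3, every estimator has expected error at least $\mathbb P(G)\,\alpha(1-k/q)/2$. This exceeds $\alpha/7$ for large $N$ and $q$. ∎

**Proof of Theorem 12(b)** Let $P$ be a random $m$-polynomial, and let $x=(\xi,P(\xi))\in\mathbb F_q^2$ with $\xi$ uniform. Define $\chi(S_1,S_2,x)=1$ if the $m$ sample points $\xi_i$ are distinct and $x$ lies on the graph of their interpolant. Otherwise put $\chi=0$.

When the points are distinct, the classifier $\chi$ has risk $1$ or $m/q$, with equal probability given $S$. Its estimation error is therefore at least
$$\frac12\Big(1-\frac{m^2}{2q}\Big)\Big(1-\frac mq\Big).$$
For a prime $q$ between $4m^2$ and $8m^2$, this exceeds $1/3$. Each local class has at most $q^{2n}$ elements, so the local dimension is at most $2n\log_2q=O(n\ln n)$. ∎

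**Proof of the second assertion of Theorem 14** Use the same distributions and the same function $\chi$, with $q$ arbitrarily large. Since $\operatorname{fat}_\gamma(\phi)=\infty$, there is a $\gamma$-shattered family $(b_T)$ indexed by all $T\in(\mathbb F_q^2)^n$, with levels $t_T$.

Put $b(S_1,x)=b_{S_1}$. Choose $a(S_2,x)$ so that, for every $T$,
$$\phi(a(S_2,x),b_T)\ \begin{cases}\ge t_T+\gamma&\text{if }\chi(T,S_2,x)=1,\\ \le t_T-\gamma&\text{if }\chi(T,S_2,x)=0.\end{cases}$$

Suppose the sample points are distinct. The risk of this $\phi$-ensemble is at least $t_{S_1}+\gamma$ if $\zeta=0$, and at most $t_{S_1}-\gamma+m/q$ if $\zeta=1$. By Facts 1 and 3, its estimation error is at least
$$\Big(1-\frac{m^2}{2q}\Big)\Big(\gamma-\frac m{2q}\Big),$$
which exceeds $\gamma/2$ for large $q$. ∎
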